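# Exact Cluster Sizes Do Not Change the Parameterized Approximability of k-Median

Claude

*Autonomous unpublished manuscript*

## Abstract

In size-constrained $k$-median, each candidate center restricts the number of points it may serve. Outliers can be removed from this problem by known reductions, but no efficient approximation algorithm has been available for the resulting instances when centers carry individual lower and upper bounds. We ask whether such constraints make the problem harder to approximate in fixed-parameter time, and show that they do not, even if each center comes with an arbitrary list of admissible cluster sizes. For every fixed $\varepsilon>0$, we give a deterministic $(1+2e^{-1}+\varepsilon)$-approximation that violates no constraint and is fixed-parameter tractable (FPT) in the numbers of centers and outliers. For $k$-means the ratio is $1+8e^{-1}+\varepsilon$. Under the gap-exponential time hypothesis, both ratios are tight already without constraints. The main ingredient is a polynomial-time $(1-e^{-1}-\varepsilon)$-approximation for maximum coverage subject to a constant number of exact linear equations with polynomially bounded integer coefficients.

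## Introduction

Center-based clustering often comes with rules on how many points a center may serve. A warehouse has a capacity, a clinic needs a minimum number of patients, and a team may need an exact number of members. When the number $k$ of centers is a parameter, constant-factor approximations are known for capacities (Adamczyk et al. 2019; Cohen-Addad and Li 2019) and for size rules that do not depend on which center is opened (Goyal, Jaiswal, and Kumar 2020).

Zhang et al. (2026) consider the version in which each center has its own lower and upper bound and up to $\ell$ points may be discarded. Improving on Agrawal et al. (2023) and Jaiswal and Kumar (2023), they reduce it to the case $\ell=0$ with a loss of $1+\varepsilon$. They also point out that, at this generality, there is no known algorithm for their reduction to call.

The obstacle is arithmetic. Under capacities alone, a center can be exchanged for a nearby center of larger capacity. When lower and upper bounds coincide, the chosen sizes must solve a subset-sum equation, and exchanging one center usually destroys feasibility. This suggests a question: *does the arithmetic of cluster sizes affect the approximation ratio at all?* We study it with arbitrary sets in place of intervals.

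**Definition 1 (SL-$k$-MedOut)** *An instance of $k$-median with size lists and outliers consists of a metric $d$, a set $\mathcal P$ of points, a set $\mathcal F$ of candidate centers, integers $k\ge1$ and $\ell\ge0$, and a list $\Lambda(c)\subseteq\{0,\dots,|\mathcal P|\}$ for each $c\in\mathcal F$. A feasible solution consists of a set $\mathcal O\subseteq\mathcal P$ of at most $\ell$ outliers, a set $\mathcal C\subseteq\mathcal F$ of at most $k$ centers, and a map $\varphi:\mathcal P\setminus\mathcal O\to\mathcal C$ with $|\varphi^{-1}(c)|\in\Lambda(c)$ for all $c\in\mathcal C$. The goal is to minimize $\sum_{p\notin\mathcal O}d(p,\varphi(p))^z$ with $z=1$. Taking $z=2$ gives the $k$-means version.*

| Size constraints | Approx. | Ref. |
|---|---|---|
| None | $1+2e^{-1}+\varepsilon$ | Cohen-Addad et al. 2019 |
| Individual capacities | $3+\varepsilon$ | Cohen-Addad and Li 2019 |
| Individual capacities, with outliers | $3+\varepsilon$ | Dabas, Gupta, and Inamdar 2025 |
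| Bounds independent of the center | $3+\varepsilon$ | Goyal, Jaiswal, and Kumar 2020 |
| Individual lower and upper bounds | None known | See Zhang et al. 2026 |
| Arbitrary individual lists, with outliers | $1+2e^{-1}+\varepsilon$ | This work |

Table 1: FPT approximation ratios for $k$-median under size constraints.

### Our Results

The answer to our question is negative.

**Theorem 1** *Given an instance of SL-$k$-MedOut with $|\mathcal P\cup\mathcal F|=n$ and $z\in\{1,2\}$, and a constant $\varepsilon\in(0,1)$, a deterministic algorithm either finds a $(1+(3^z-1)e^{-1}+\varepsilon)$-approximate solution or correctly reports infeasibility. Its running time is $f(k,\varepsilon)\,(\ell+1)^{O(k)}\,n^{\mathrm{poly}(1/\varepsilon)}$ for a computable function $f$.*

Under the gap-exponential time hypothesis, no FPT algorithm achieves a constant ratio below $1+(3^z-1)e^{-1}$, even without outliers or size constraints (Cohen-Addad et al. 2019). Theorem 1 therefore determines the FPT approximation threshold, in particular for the two-sided problem of Zhang et al. (2026). The exponent of $n$ depends on $\varepsilon$, but not on $k$ or $\ell$.

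We isolate the arithmetic in the following problem.

**Definition 2 (Exact-Sum Coverage)** *An instance consists of a finite set $\Omega$ with weights $\lambda:\Omega\to\mathbb R_{\ge0}$, a target $\sigma\in\mathbb Z^h$, and $m$ classes of options. Each option $x$ has a set $S(x)\subseteq\Omega$ and a size $s(x)\in\{0,\dots,R\}^h$, where $R\ge1$. A feasible solution takes one option from each class so that the sizes sum to exactly $\sigma$. The goal is to maximize the weight of the union of the chosen sets.*

The classes may be implicit. We only need an oracle that, given a class, a size, and non-negative weights on $\Omega$, returns a heaviest option of that class and size, if one exists.

**Theorem 2** *Given a feasible instance of exact-sum coverage and $\varepsilon\in(0,1)$, a randomized algorithm always returns a feasible solution, whose expected value is at least $1-e^{-1}-\varepsilon$ times the optimum. It uses $(mR+1)^{h\cdot\mathrm{poly}(1/\varepsilon)}|\Omega|^{O(1)}$ operations and oracle calls, and it detects infeasible instances. It can be made deterministic at the cost of a factor depending only on $m$ and $\varepsilon$.*

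Giving each set of a set system the two options "take" and "skip", and trying every admissible target, yields the following.

**Corollary 1** *Weighted maximum coverage subject to a constant number of linear equations and inequalities, with polynomially bounded non-negative integer coefficients, has a randomized polynomial-time $(1-e^{-1}-\varepsilon)$-approximation for every fixed $\varepsilon>0$. No constraint is violated.*

Beating $1-e^{-1}$ by a constant is NP-hard already under a cardinality constraint (Feige 1998).

### Comparison with Earlier Work

Cohen-Addad et al. (2019) guess a small ball around each optimal center and then maximize a submodular function that measures the saving over a pessimistic solution. We use this scheme. It has recently been extended to matroid and budget constraints on the centers (arXiv:2612.42921), and a preprint obtains $1+2e^{-1}+\varepsilon$ for unconstrained $k$-median in polynomial time (OpenAI 2026). Under capacities, the best published FPT ratio we know is $3+\varepsilon$, which Dai, Li, and Peng (2026) extend to general norms. We locate the balls from a $(k+\ell)$-center solution, as Zhang et al. (2026) and their predecessors do for outliers. Dynamic programming on a tree of centers was used for capacities by Adamczyk et al. (2019).

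The closest predecessor of Theorem 2 is due to Mizrachi et al. (2019), who treat all monotone submodular functions. They obtain $1-e^{-1}-\varepsilon$ under packing and covering constraints, but satisfy the covering constraints only up to a factor of $1-\varepsilon$, which does not suffice for an equation. They also introduce greedy dynamic programming, with ratios such as $0.353$ for one packing and one covering constraint.

Our basic subroutine is a greedy table of their kind. We analyze it in random order, in the manner of residual random greedy (Buchbinder et al. 2014), and steer it with the weights of continuous greedy (Calinescu et al. 2011). The new step is the rounding. The table is almost lossless on a small random block of classes, and it can match the optimal size of that block exactly. However, the analysis needs independent blocks, while feasibility needs disjoint ones. We prove that the two cover almost equally well. The proof uses subadditivity of entropy, as in proofs of Brascamp–Lieb inequalities (Carlen and Cordero-Erausquin 2009).

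## Preliminaries

Write $[i]=\{1,\dots,i\}$. We use three known results.

**Lemma 1 (Arya et al. 2004; Gupta and Tangwongsan 2008)** *Unconstrained metric $k$-median and $k$-means have deterministic polynomial-time constant-factor approximations.*

**Lemma 2 (Alon, Yuster, and Zwick 1995)** *In $2^{O(k)}n^{O(1)}$ time one can construct a family of colorings $\mathcal F\to[k]$ such that every $k$-subset of $\mathcal F$ receives distinct colors in some member.*

**Lemma 3 (Schrijver 1998)** *A transportation problem with integer supplies and demands has an integral optimal solution, computable in polynomial time.*

Given centers and cluster sizes, Lemma 3 finds the cheapest assignment: the outliers go to an extra demand point at zero cost.

We write $\mathrm{KL}(\nu\|P)$ for relative entropy, and $\mathrm{kl}(a,b)$ for the relative entropy between Bernoulli distributions with means $a$ and $b$. We use its chain rule, convexity, and data-processing inequality.

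## The Algorithm for Exact-Sum Coverage

A *selection* $x$ takes one option from each of some classes. Let $S(x)$ be the union of its sets and $s(x)$ the sum of its sizes. For weights $w$ on $\Omega$, put $w(x)=\sum_{u\in S(x)}w(u)$. Products of functions on $\Omega$ are pointwise, and $\langle w,y\rangle=\sum_u w(u)y(u)$.

For a sequence $\pi=(i_1,\dots,i_t)$ of distinct classes, we build a table level by level. Level $0$ stores the empty selection at size $0$. At each size, level $j$ stores a $w$-heaviest selection of that size among those obtained by adding an option of class $i_j$ to an entry of level $j-1$. Ties are broken by a fixed rule. Let $\mathrm{Table}(\pi,w,\tau)$ be the entry of level $t$ at size $\tau$. It is defined exactly when some selection for these classes has size $\tau$.

There are at most $(mR+1)^h$ sizes. The best extension of an entry by an option of a given size is one oracle call, with the weights of covered elements set to zero.

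A *random block* contains each class independently with probability $1/q$ and lists its classes in uniformly random order. Algorithm 1 first uses independent random blocks to compute weights $w_1,\dots,w_q$. It then applies these weights to the blocks of a fresh random partition.

> **Algorithm 1: Exact-sum coverage**
>
> **Input:** An instance and $\varepsilon\in(0,1)$. **Output:** A feasible solution, if one exists.
>
> 1. Set $\eta=\varepsilon^2/10$, $q=\lceil\eta^{-3}\rceil$, and $M=q^6$.
> 2. Draw independent random blocks $\pi_{j,r}$ for $j\in[q]$ and $r\in[M]$.
> 3. Color the classes independently and uniformly from $[q]$. Let $\pi_j$ list the classes of color $j$, ordered by an independent random permutation of $[m]$ drawn for this $j$.
> 4. For each choice of sizes $(\tau_{j,r})$ and $(\tau_j)$ with $\sum_j\tau_j=\sigma$, do the following, abandoning the choice if a required entry is undefined.
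>    - Set $y_0\equiv1$.
>    - For $j=1,\dots,q$, set $w_j=\lambda y_{j-1}$. Let $\hat\mu_j(u)$ be the fraction of $r\in[M]$ for which $\mathrm{Table}(\pi_{j,r},w_j,\tau_{j,r})$ covers $u$. Set $y_j=y_{j-1}(1-\hat\mu_j)$.
>    - Record the union of the selections $\mathrm{Table}(\pi_j,w_j,\tau_j)$, $j\in[q]$.
> 5. Return the recorded solution of largest value.

Fix an optimal solution $o=(o_1,\dots,o_m)$, and let $V=\lambda(o)$. Define
$$x(\pi,w)=\mathrm{Table}\Big(\pi,\,w,\,\sum_{i\in\pi}s(o_i)\Big).$$
This entry always exists. The next lemma shows that a random block collects almost its full share of $o$.

**Lemma 4** *For fixed weights $w\ge0$ and a random block $\pi$, we have $\mathbb E\,w(x(\pi,w))\ge\frac1q(1-\frac1q)\,w(o)$.*

**Proof** Let $i_1,\dots,i_m$ be a uniformly random permutation. Put $x^j=x((i_1,\dots,i_j),w)$ and $g_j=\mathbb E\,w(x^j)$. Adding $o_{i_{j+1}}$ to $x^j$ gives one of the candidates for $x^{j+1}$.

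Condition on $i_1,\dots,i_j$. This fixes $x^j$, and $i_{j+1}$ is uniform on the set $J$ of the other $m-j$ classes. The expected increase in weight is thus at least
$$\frac1{m-j}\sum_{i\in J}\ \sum_{u\in S(o_i)\setminus S(x^j)}w(u)\ \ge\ \frac{w((o_i)_{i\in J})-w(x^j)}{m-j}.$$
Each element of $S(o)$ is covered by $(o_i)_{i\in J}$ with probability at least $(m-j)/m$. Hence
$$g_{j+1}\ge\frac{m-j-1}{m-j}\,g_j+\frac{w(o)}m .$$
Since $j(m-j-1)+m=(j+1)(m-j)$, induction gives
$$g_j\ge\frac{j(m-j+1)}{m^2}\,w(o)=\Big(\frac jm-\frac{j(j-1)}{m^2}\Big)w(o).$$
A random block is a prefix of the permutation whose length $t$ is an independent binomial variable. The lemma follows from $\mathbb E\,t=m/q$ and $\mathbb E\,t(t-1)\le m^2/q^2$. □

The selection $x(\pi,w)$ need not depend monotonically on the block, so negative association does not apply to the blocks of a partition. The following lemma holds for arbitrary events, with a loss independent of $m$.

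**Lemma 5** *Let $0<\eta\le1/10$, $q\ge\eta^{-3}$, and $\theta=1-3\eta-\eta\ln(1/\eta)$. Color $[m]$ independently and uniformly from $[q]$, and let $B_j$ be the set of color $j$. If $E_j$ is an event determined by $B_j$ with probability $\mu_j$, then*
$$\Pr[E_1\cup\dots\cup E_q]\ \ge\ \theta\Big(1-\prod_{j=1}^q(1-\mu_j)\Big).$$

**Proof** Let $P$ be the law of the coloring $\chi$. Let $N$ be the event that no $E_j$ occurs, and put $\zeta=P(N)$. If $\zeta\le\eta$, then $1-\zeta\ge\theta$ and we are done. Otherwise define
$$\nu=(1-\eta)\,P(\cdot\mid N)+\eta P .$$
The density of $\nu$ with respect to $P$ lies in $[\eta,1/\zeta]\subseteq[\eta,1/\eta]$. This has two consequences:
$$\mathrm{KL}(\nu\|P)\le\ln\frac1\zeta,\qquad a_{i,j}:=\nu(\chi_i=j\mid\chi_1,\dots,\chi_{i-1})\le\frac1{q\eta^2}\le\eta .$$

Consider $\psi(a)=a\ln(qa)-a+1/q$ and $\mathrm{kl}(a,1/q)$. Both functions and their first derivatives vanish at $a=1/q\le\eta$. Their second derivatives are $1/a$ and $1/(a(1-a))$. Therefore $\psi(a)\ge(1-\eta)\,\mathrm{kl}(a,1/q)$ on $(0,\eta]$.

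Let $\nu_j$ and $P_j$ be the laws of $B_j$ under $\nu$ and $P$. Then
$$\begin{aligned}
\mathrm{KL}(\nu\|P)&=\sum_{i}\sum_j\mathbb E_\nu\,\psi(a_{i,j})\\
&\ge(1-\eta)\sum_j\sum_i\mathbb E_\nu\,\mathrm{kl}(a_{i,j},1/q)\\
&\ge(1-\eta)\sum_j\sum_i\mathbb E_\nu\,\mathrm{kl}\big(\nu(i\in B_j\mid B_j\cap[i-1]),\,1/q\big)\\
&=(1-\eta)\sum_j\mathrm{KL}(\nu_j\|P_j)\\
&\ge(1-\eta)\sum_j\mathrm{kl}(\eta\mu_j,\mu_j).
\end{aligned}$$
The first step uses the chain rule and $\sum_ja_{i,j}=1$. The third uses convexity, and the fourth uses the chain rule again. The last is data processing, since $\nu(E_j)=\eta\mu_j$.

Each $\mu=\mu_j$ is below $1$ because $\zeta>0$. Using $a\ln a\ge a-1$ and $\mu\le\ln\frac1{1-\mu}$, we get
$$\begin{aligned}
\mathrm{kl}(\eta\mu,\mu)&=\eta\mu\ln\eta+(1-\eta\mu)\ln(1-\eta\mu)+(1-\eta\mu)\ln\tfrac1{1-\mu}\\
&\ge\big(1-2\eta-\eta\ln\tfrac1\eta\big)\ln\tfrac1{1-\mu}.
\end{aligned}$$
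Together these inequalities give $\zeta\le\prod_j(1-\mu_j)^\theta$. The lemma follows from $1-y^\theta\ge\theta(1-y)$ for $y\in[0,1]$. □

**Proof (of Theorem 2)** Every recorded solution is feasible. We analyze the iteration in which each block is given the size that $o$ has on it. In this iteration all required entries exist and equal $x(\cdot,w_j)$.

Given $w_j$, let $\mu_j(u)$ be the probability that $x(\pi,w_j)$ covers $u$ for a fresh random block $\pi$. The function $\mu_j$ is determined by rounds $1,\dots,j-1$. Conditioned on those rounds, $\hat\mu_j(u)$ has mean $\mu_j(u)$ and variance at most $\mu_j(u)/M$. Moreover,
$$\langle\lambda,\mu_j\rangle\le V,\tag{1}$$
because $x(\pi,w_j)$ becomes feasible when completed by $o$ on the other classes.

We first bound $\Phi_j=\langle\lambda,1-y_j\rangle$. Put $\alpha=\frac1q(1-\frac1q)$. By Lemma 4, the conditional expectation of $\Phi_j-\Phi_{j-1}$ is
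$$\langle w_j,\mu_j\rangle\ge\alpha\,w_j(o)\ge\alpha(V-\Phi_{j-1}).$$
Consequently,
$$\mathbb E\,\Phi_q\ge(1-(1-\alpha)^q)V\ge(1-e^{-1}-1/q)V.\tag{2}$$

We next replace the empirical frequencies by their means. Put $\bar y_j=\prod_{r\le j}(1-\mu_r)$ and $\Psi=\langle\lambda,1-\bar y_q\rangle$. For a random function $y$ on $\Omega$, write $\|y\|^2=\mathbb E\langle\lambda,y^2\rangle$. Inequality (1) gives $\|\mu_j\|\le\sqrt V$ and $\|\hat\mu_j-\mu_j\|\le\sqrt{V/M}$. Also, $|y_j-\bar y_j|\le\sum_{r\le j}|\hat\mu_r-\mu_r|$ pointwise. Telescoping and the Cauchy–Schwarz inequality yield
$$\mathbb E\,\Phi_q-\mathbb E\,\Psi=\sum_{j=1}^q\mathbb E\big\langle\lambda,(y_{j-1}-\bar y_{j-1})\mu_j\big\rangle\le\frac{q^2V}{\sqrt M}=\frac Vq.\tag{3}$$

Finally, condition on step 2, which fixes $w_1,\dots,w_q$, and fix $u\in\Omega$. Given the $q$ permutations of step 3, the event that $x(\pi_j,w_j)$ covers $u$ depends only on the set of color $j$. Apply Lemma 5 and average over the permutations. Since they are independent, the expectation of the product factorizes. Each $\pi_j$ is distributed as a random block, so $u$ is covered with probability at least $\theta(1-\bar y_q(u))$.

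By (2) and (3), the expected value of the recorded solution is at least
$$\theta\,\mathbb E\,\Psi\ge\theta(1-e^{-1}-2/q)V\ge\big(1-e^{-1}-5\eta-\eta\ln\tfrac1\eta\big)V\ge(1-e^{-1}-\varepsilon)V,$$
where the last step uses $\eta\ln(1/\eta)\le\sqrt\eta$.

Step 4 enumerates $qM+q=\mathrm{poly}(1/\varepsilon)$ sizes, which gives the running time. The number of outcomes of steps 2 and 3 depends only on $m$ and $\varepsilon$. Trying all of them gives the deterministic version. □

## The Coverage-Based Algorithm for the SL-k-MedOut Problem

Theorem 2 affords only a constant number of equations, whereas a clustering instance can impose one for each of many well-separated regions. We therefore split the clusters into groups that barely compete for points. Each group needs one equation, and a dynamic program on a tree coordinates the groups.

Let $\delta\in(0,1/2)$ be a sufficiently small constant multiple of $\varepsilon$. All constants hidden by $O(\cdot)$ in this section are absolute. To *guess* a value means to try all stated possibilities. A run is abandoned if it exceeds a bound that holds for the correct guesses.

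Fix an optimal solution, of cost $\mathrm{opt}$, and remove its empty clusters. We may assume $\ell<|\mathcal P|$. After guessing the number of clusters and a coloring from Lemma 2, we may assume that the solution has exactly $k$ centers and that center $c_i^*$ has color $i$. Let $\mathcal P_i$ be its cluster, with size $s_i^*\ge1$ and cost $\mathrm{opt}_i$. We also assume a known bound $\Gamma>0$ with $\Gamma\ge\mathrm{opt}$.

We repeatedly use the following fact about non-negative numbers, which is immediate for $z=1$ and follows from Cauchy–Schwarz for $z=2$:
$$\sum x_p^z=O(\Gamma)\ \text{ and }\ \sum y_p^z=O(\delta^z\Gamma)\quad\Longrightarrow\quad\sum(x_p+y_p)^z\le\sum x_p^z+O(\delta)\Gamma.\tag{4}$$

### Locating the Centers

**Lemma 6** *One can list $((k+\ell)\delta^{-1}\log n)^{O(k)}$ tuples $(a_i,\rho_i,t_i)_{i\in[k]}$, with $a_i\in\mathcal P\cup\mathcal F$ and $\rho_i>0$, one of which satisfies*
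$$d(a_i,c_i^*)\le\rho_i,\qquad s_i^*\le t_i<2s_i^*,\qquad\sum_is_i^*\rho_i^z\le\mathrm{opt}+O(\delta)\Gamma .$$

**Proof** Apply Lemma 1 with $k+\ell$ centers from $\mathcal P\cup\mathcal F$ to obtain a set $\mathcal A_0$. Give each $p\in\mathcal P$ the mass $d(p,\mathcal A_0)^z$. The optimal centers together with the outliers form a competing solution, so the total mass is $O(\Gamma)$.

Closed balls centered in $\mathcal F$ define $O(n^2)$ subsets of $\mathcal P$. Call such a ball *heavy* if its mass is at least $\delta^{z+1}\Gamma/(2k)$. By averaging, in any family of heavy balls some point belongs to an $\Omega(\delta^{z+1}/k)$ fraction of them. The greedy algorithm thus hits all heavy balls with $O(k\delta^{-3}\log n)$ points. Add these points to $\mathcal A_0$ to form $\mathcal A$.

Define $r_i$ by $r_i^z=(1+\delta)\mathrm{opt}_i/s_i^*$. By Markov's inequality, the ball of radius $r_i$ around $c_i^*$ contains at least $\delta s_i^*/2$ points. If it is heavy, it meets $\mathcal A$. Otherwise it contains a point of mass below $\delta^z\Gamma/(ks_i^*)$. In both cases some $a_i\in\mathcal A$ satisfies
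$$d(a_i,c_i^*)\le r_i+\delta(\Gamma/(ks_i^*))^{1/z}.$$

Round $s_i^*$ up to a power of two $t_i$. Let $\kappa_i$ be the largest power of two not exceeding $\delta(\Gamma/(kt_i))^{1/z}$, and round $d(a_i,c_i^*)$ up to a positive multiple $\rho_i$ of $\kappa_i$. Then $\rho_i\le r_i+2\delta(\Gamma/(ks_i^*))^{1/z}$, and (4) gives the bound on $\sum_i s_i^*\rho_i^z$. In particular, $\rho_i/\kappa_i=O(k/\delta)$. We list all choices of $a_i$, $t_i$, and $\rho_i/\kappa_i$. □

Guess this tuple. Let $\mathcal F_i$ be the set of centers of color $i$ within distance $\rho_i$ of $a_i$. These sets are disjoint, and $c_i^*\in\mathcal F_i$. For $c\in\mathcal F_i$, define
$$v_i(p)=d(p,a_i)+\rho_i,\qquad\gamma_i(p,c)=v_i(p)^z-d(p,c)^z\ge0 .$$
Thus $v_i(p)^z$ is a pessimistic cost for serving $p$ from $\mathcal F_i$, and $\gamma_i(p,c)$ is the saving made by $c$. We have $v_i(p)^z\le(d(p,c_i^*)+2\rho_i)^z\le3^{z-1}(d(p,c_i^*)^z+2\rho_i^z)$, and hence
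$$U:=\sum_i\sum_{p\in\mathcal P_i}v_i(p)^z\le3^z\,\mathrm{opt}+O(\delta)\Gamma.\tag{5}$$

### Expressing the Saving as Coverage

The *zone* of $i$ is $\mathcal Z_i=\{p\in\mathcal P:d(p,a_i)\le\rho_i/\delta\}$. On this zone, $\gamma_i\le(2\rho_i/\delta)^z$.

Two points $p,p'$ belong to the same *cell* if, for every $i$, either both lie outside $\mathcal Z_i$, or both lie inside and
$$\lfloor d(p,a_j)/(\delta\rho_i)\rfloor=\lfloor d(p',a_j)/(\delta\rho_i)\rfloor\quad\text{for all }j\in[k].$$
On $\mathcal Z_i$, each of these quantities takes $O(\delta^{-2})$ values. The number $N$ of cells is therefore at most $\delta^{-O(k^2)}$.

For each $i$ and each cell $X\subseteq\mathcal Z_i$, we guess a quota $b_{i,X}$, namely $|\mathcal P_i\cap X|$ rounded down to a multiple of $\max\{1,\lfloor\delta^{z+1}t_i/N\rfloor\}$. There are $O(N\delta^{-3})$ possibilities for each quota, and
$$\sum_{X\subseteq\mathcal Z_i}\big(|\mathcal P_i\cap X|-b_{i,X}\big)\le\delta^{z+1}t_i.\tag{6}$$

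A *request* of $i$ is a set $Q_i\subseteq\mathcal Z_i$ with $|Q_i\cap X|\le b_{i,X}$ for every cell $X\subseteq\mathcal Z_i$. In particular, $|Q_i|\le s_i^*$. Given centers $c_i\in\mathcal F_i$ and requests $Q_i$, define for $H\subseteq[k]$
$$G_H=\sum_{p\in\mathcal P}\ \max_{i\in H:\ p\in Q_i}\gamma_i(p,c_i),$$
where an empty maximum is zero. Write $G=G_{[k]}$.

**Lemma 7** *(i) The centers $c_i^*$ have pairwise disjoint requests $Q_i^*$ with $G\ge U-\mathrm{opt}-O(\delta)\Gamma$.*

*(ii) For any centers $c_i\in\mathcal F_i$ and any requests, there are disjoint sets $\mathcal P_i'\subseteq\mathcal P$ with $|\mathcal P_i'|=s_i^*$ and $\sum_i\sum_{p\in\mathcal P_i'}d(p,c_i)^z\le U-G+O(\delta)\Gamma$.*

**Proof** For (i), let $Q_i^*$ contain $b_{i,X}$ points of $\mathcal P_i\cap X$ for each cell $X\subseteq\mathcal Z_i$. The total saving $\sum_i\sum_{p\in\mathcal P_i}\gamma_i(p,c_i^*)$ equals $U-\mathrm{opt}$. A point $p\in\mathcal P_i\setminus\mathcal Z_i$ has $v_i(p)\le\frac{1+\delta}{1-\delta}d(p,c_i^*)$, so these points contribute $O(\delta)\mathrm{opt}$. By (6), the other unrequested points contribute at most $\sum_i\delta^{z+1}t_i(2\rho_i/\delta)^z=O(\delta)\Gamma$.

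For (ii), keep each requested point only in a request that attains its maximum. This makes the requests disjoint and preserves $G$. Let $Q$ be their union.

In each cell $X$, the quotas provide an injection of $Q\cap X$ into $X$ that sends $Q_i\cap X$ into $\mathcal P_i\cap X$ for every $i$. Extend it to a permutation of $X$ that moves at most $2|Q\cap X|$ points. Let $\beta$ be the resulting permutation of $\mathcal P$, and put $\mathcal P_i'=\beta^{-1}(\mathcal P_i)$. Then $Q_i\subseteq\mathcal P_i'$.

For a cell $X$ meeting $Q$, let $\rho_X=\min\{\rho_i:X\subseteq\mathcal Z_i\}$. Every $p\in X$ satisfies $|v_j(p)-v_j(\beta(p))|\le\delta\rho_X$ for all $j$. Over the moved points, the $z$-th powers of these bounds sum to at most $2\delta^z\sum_i|Q_i|\rho_i^z=O(\delta^z\Gamma)$. Hence (4) gives
$$\sum_i\sum_{p\in\mathcal P_i'}v_i(p)^z\le U+O(\delta)\Gamma.$$
The true cost is smaller by at least $G$, because savings are non-negative and $Q_i\subseteq\mathcal P_i'$. □

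### Separating the Equations

Let $K=k/\delta^2$. Join $i$ and $j$ if $\mathcal Z_i\cap\mathcal Z_j\ne\emptyset$ and $\rho_i/\rho_j\in[1/K,K]$. The connected components of this graph are the *groups*.

**Lemma 8** *For any centers $c_i\in\mathcal F_i$ and any requests, $G\ge\sum_HG_H-O(\delta)\Gamma$, where $H$ ranges over the groups.*

**Proof** Comparing the two sides point by point shows that $\sum_HG_H-G$ is at most the sum, over pairs $i,j$ in different groups, of
$$\sum_{p\in Q_i\cap Q_j}\min\{\gamma_i(p,c_i),\gamma_j(p,c_j)\}.$$
If $Q_i\cap Q_j\neq\emptyset$, the zones meet, so we may name the pair such that $\rho_j<\rho_i/K$. Its term is then at most $s_i^*(2\rho_j/\delta)^z\le(2\delta/k)^zs_i^*\rho_i^z$. By Lemma 6, these bounds sum to $O(\delta)\Gamma$. □

For $i\ne j$, put $D(i,j)=d(a_i,a_j)+\rho_i+\rho_j$. This bounds the distance between any center of $\mathcal F_i$ and any center of $\mathcal F_j$.

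Choose a representative in each group, and let $r(i)$ be the representative of the group of $i$. Radii within a group differ by a factor of at most $K^k$, and joined indices satisfy $d(a_i,a_j)\le(\rho_i+\rho_j)/\delta$. With $L=2kK^k/\delta$, it follows that
$$D(i,r(i))\le L\rho_i\quad\text{whenever }i\ne r(i).\tag{7}$$

Take a minimum spanning tree of the representatives under $D$, root it, and attach every other index $i$ to $r(i)$ as a leaf. For a non-root $i$, let $W_i$ be the set of indices in its subtree and $D_i$ the length of its parent edge. Write $s(W)=\sum_{j\in W}s_j$.

Divide $[0,\infty)$ into half-open intervals of length $\Delta_i=(\delta/k)^z\Gamma/D_i^z$. The *window* $I_i$ is the interval that contains $s^*(W_i)$. The next lemma shows that the windows can be guessed, and that respecting them is enough.

**Lemma 9** *(i) Each window belongs to a computable list of $2\ell+O((Lk/\delta)^z)$ intervals.*

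*(ii) Let $s\in\mathbb Z_{\ge0}^k$ satisfy $s([k])=s^*([k])$ and $s(W_i)\in I_i$ for all non-root $i$. Then, for any centers $c_i\in\mathcal F_i$ and any requests, some assignment with cluster sizes $s_i$ costs at most $U-G+O(\delta)\Gamma$.*

**Proof** For (i), it suffices to compute an integer $n_i$ with
$$|s^*(W_i)-n_i|\le\ell+O(L^z\Gamma/D_i^z)=\ell+O((Lk/\delta)^z)\,\Delta_i.$$
The integers in this range lie in at most the stated number of intervals.

If $i$ is not a representative, take $n_i=0$. Here $W_i=\{i\}$, and (7) gives $s_i^*D_i^z\le L^zs_i^*\rho_i^z=O(L^z\Gamma)$.

If $i$ is a representative, assign each $p\in\mathcal P$ to a representative $\hat r(p)$ minimizing $v_r(p)$. Let $n_i$ count the points with $\hat r(p)\in W_i$. Outliers contribute at most $\ell$ to the error. A point $p\in\mathcal P_j$ contributes only if the parent edge of $i$ separates $r(j)$ from $\hat r(p)$. In that case
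$$D_i\le D(r(j),\hat r(p))\le v_{r(j)}(p)+v_{\hat r(p)}(p)\le2v_{r(j)}(p)\le2L\,v_j(p).$$
The first step is the cut property of minimum spanning trees, and the last follows from (7). There are thus at most $(2L)^zU/D_i^z$ such points, and (5) completes the proof of (i).

For (ii), start from the sets $\mathcal P_i'$ of Lemma 7. Route the excesses $s_i^*-s_i$ along the tree. The parent edge of $i$ carries $|s^*(W_i)-s(W_i)|<\Delta_i$ units. Decompose this integral flow into unit paths from indices with positive excess to indices with negative excess. For each path, move one point directly from its first cluster to its last. Cluster $i$ gives up at most $s_i^*$ points, so distinct points can be used, and the new sizes are $s_i$.

The distance of a moved point to its center grows by at most the length of its path. A path has fewer than $k$ edges, so the $z$-th powers of these lengths sum to at most
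$$k^{z-1}\sum_i\Delta_iD_i^z\le\delta^z\Gamma.$$
By (4), the cost grows by $O(\delta)\Gamma$. □

Each group $H$ now defines an instance of exact-sum coverage with $h=1$ and $R=n$. Its classes are the indices $i\in H$. An option of class $i$ is a triple $(c,s,Q)$, where $c\in\mathcal F_i$, $s\in\Lambda(c)$, and $Q$ is a request of $i$. If $i$ is not a representative, we also require $s\in I_i$. The option has size $s$ and covers
$$\{(p,y):p\in Q,\ 0<y\le\gamma_i(p,c)\}.$$
To obtain a finite ground set, cut each ray $\{p\}\times(0,\infty)$ at the values $\gamma_i(p,c)$ and weight each bounded piece by its length. This gives at most $n^2$ elements, and the coverage of a selection is exactly $G_H$.

The oracle runs in polynomial time. For a fixed center, the weight of an option is additive over the points of $Q$. It therefore suffices to take the best $b_{i,X}$ points of each cell.

> **Algorithm 2: SL-$k$-MedOut**
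>
> **Input:** An instance and $\delta\in(0,1/2)$. **Output:** A feasible solution, if one exists.
>
> 1. Guess $\Gamma$, the number of clusters, the coloring, the tuple of Lemma 6, the quotas, the windows, and the number $\sigma\in[|\mathcal P|-\ell,|\mathcal P|]$ of served points. For each guess, perform steps 2–4.
> 2. For each group $H$ and each target $\tau\in\{0,\dots,\sigma\}$, run the deterministic version of Algorithm 1 with accuracy $\delta$. Let $V_H(\tau)$ be the value found, or $-\infty$ if the target is infeasible.
> 3. Choose targets $\tau_H$ maximizing $\sum_HV_H(\tau_H)$, subject to $\sum_H\tau_H=\sigma$ and $\sum_{H\subseteq W_i}\tau_H\in I_i$ for each non-root representative $i$.
> 4. If this value is finite, take the centers and sizes of the corresponding selections. Record their cheapest assignment, computed by Lemma 3.
> 5. Return the cheapest recorded solution, or report infeasibility if there is none.

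**Proof (of Theorem 1)** Every recorded solution is feasible: its centers have distinct colors, its sizes belong to their lists, and it serves at least $|\mathcal P|-\ell$ points.

Consider the correct guesses, with $\sigma=s^*([k])$. The triples $(c_i^*,s_i^*,Q_i^*)$ are options, and the targets $\tau_H=s^*(H)$ satisfy the constraints of step 3. Since the requests $Q_i^*$ are disjoint, their value $G$ is the sum of their group values. Theorem 2, Lemma 7(i), and Lemma 8 therefore show that the selected options have
$$G\ge(1-e^{-1}-\delta)(U-\mathrm{opt})-O(\delta)\Gamma .$$
Their sizes respect all windows. By Lemma 9(ii) and (5), the recorded solution costs at most
$$\begin{aligned}
U-G+O(\delta)\Gamma&\le\mathrm{opt}+e^{-1}(U-\mathrm{opt})+O(\delta)\Gamma\\
&\le\big(1+(3^z-1)e^{-1}\big)\mathrm{opt}+O(\delta)\Gamma .
\end{aligned}$$

We try $\Gamma=1$ and all positive values $2^jd(p,c)^z$ with $p\in\mathcal P$, $c\in\mathcal F$, and $0\le j\le\lceil\log_2n\rceil$. If $\mathrm{opt}>0$, one of them lies in $[\mathrm{opt},2\,\mathrm{opt}]$, which gives the claimed ratio. If $\mathrm{opt}=0$, take for $\Gamma$ the least positive value of $d(p,c)^z$. The cost is then at most $O(\delta)\Gamma<\Gamma$, so it is zero. If no such value exists, every feasible solution has cost zero.

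It remains to bound the running time. The quotas contribute a factor depending only on $k$ and $\delta$. By Lemmas 2, 6, and 9(i), and the standard bound $(\log n)^{O(k)}\le k^{O(k)}n$, there are $f(k,\varepsilon)(\ell+1)^{O(k)}n^{O(1)}$ guesses. Step 2 takes $n^{\mathrm{poly}(1/\varepsilon)}$ time, up to a factor depending on $k$ and $\varepsilon$. Step 3 is a polynomial-time dynamic program: for each representative and each total, it stores the best value of the subtree, merging children one at a time and then discarding totals outside the window. Step 4 takes polynomial time. □

## Extensions Under Label Constraints

Theorem 2 allows several equations, so a center may also prescribe the composition of its cluster. Suppose that each point has a label in $[h]$, and let the *profile* of a set be its vector of label counts. In the *labeled* problem, each center has a list of admissible profiles. The outliers have such a list too, with every profile summing to at most $\ell$. This covers exact proportional fairness, center-specific quotas, and separate outlier budgets for the labels, in any combination with size bounds.

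**Theorem 3** *For every constant $h$, Theorem 1 holds for the labeled problem, with hidden constants depending on $h$.*

**Proof** Lemma 6 and inequality (5) do not involve labels. Split each cell by label before guessing the quotas. Lemmas 7 and 8 keep their proofs. The permutation $\beta$ now preserves labels, so $\mathcal P_i'$ has the same profile as $\mathcal P_i$.

Guess the profile of the outliers, and guess one window for each tree edge and each label. The proof of Lemma 9(i) applies to the points of each label separately. In Lemma 9(ii), route each label separately. The $z$-th powers of the path lengths then sum to at most $h\delta^z\Gamma$, so (4) still applies.

Finally, use profiles as the sizes of options and as the indices of the dynamic program, and solve one transportation problem per label. There are $n^{O(h)}$ profiles, so the analysis of Algorithm 2 gives the claimed ratio and running time. □

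## Conclusions

We have shown that arbitrary center-specific lists of cluster sizes leave the FPT approximation thresholds of $k$-median and $k$-means unchanged. The underlying reason is that coverage can be optimized on random blocks of classes, each of which meets its share of an equation exactly.

We leave three questions open. The exponent of $n$ in Theorem 1 grows with $1/\varepsilon$, because Algorithm 1 enumerates the sizes of its blocks, and we do not know whether this is necessary. We have not removed the factor $(\ell+1)^{O(k)}$, so the algorithm is not FPT in $k$ alone when $\ell$ is unrestricted. Finally, Lemma 5 is applied one element at a time, and our proof of Theorem 2 does not extend to general monotone submodular functions.

## References

Adamczyk, M.; Byrka, J.; Marcinkowski, J.; Meesum, S. M.; and Włodarczyk, M. 2019. Constant-factor FPT approximation for capacitated k-median. In *ESA*.

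Agrawal, A.; Inamdar, T.; Saurabh, S.; and Xue, J. 2023. Clustering what matters: Optimal approximation for clustering with outliers. In *AAAI*.

Alon, N.; Yuster, R.; and Zwick, U. 1995. Color-coding. *Journal of the ACM*, 42(4).

arXiv:2612.42921. A $(1-1/e-\varepsilon)$ FPT approximation for submodular maximization over matroid intersections, and applications. Preprint.

Arya, V.; Garg, N.; Khandekar, R.; Meyerson, A.; Munagala, K.; and Pandit, V. 2004. Local search heuristics for k-median and facility location problems. *SIAM Journal on Computing*, 33(3).

Buchbinder, N.; Feldman, M.; Naor, J.; and Schwartz, R. 2014. Submodular maximization with cardinality constraints. In *SODA*.

Calinescu, G.; Chekuri, C.; Pál, M.; and Vondrák, J. 2011. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6).

Carlen, E. A.; and Cordero-Erausquin, D. 2009. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geometric and Functional Analysis*, 19(2).

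Cohen-Addad, V.; Gupta, A.; Kumar, A.; Lee, E.; and Li, J. 2019. Tight FPT approximations for k-median and k-means. In *ICALP*.

Cohen-Addad, V.; and Li, J. 2019. On the fixed-parameter tractability of capacitated clustering. In *ICALP*.

Dabas, R.; Gupta, N.; and Inamdar, T. 2025. FPT approximation for capacitated clustering with outliers. *Theoretical Computer Science*, 1027.

Dai, H.; Li, S.; and Peng, S. 2026. On tight FPT time approximation algorithms for k-clustering problems. In *ICALP*.

Feige, U. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4).

Goyal, D.; Jaiswal, R.; and Kumar, A. 2020. FPT approximation for constrained metric k-median/means. In *IPEC*.

Gupta, A.; and Tangwongsan, K. 2008. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554.

Jaiswal, R.; and Kumar, A. 2023. Clustering what matters in constrained settings: Improved outlier to outlier-free reductions. In *ISAAC*.

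Mizrachi, E.; Schwartz, R.; Spoerhase, J.; and Uniyal, S. 2019. A tight approximation for submodular maximization with mixed packing and covering constraints. In *ICALP*. arXiv:1804.10947.

OpenAI. 2026. The approximation threshold for metric k-median. Preprint, github.com/openai/math.

Schrijver, A. 1998. *Theory of linear and integer programming*. John Wiley & Sons.

Zhang, Z.; Peng, H.; Liu, L.; Huang, J.; Li, X.; and Feng, Q. 2026. A more efficient reduction from outlier-aware to outlier-free k-median. In *AAAI*.
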